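# Poles Apart: A Short Proof of the Principal-Component Cleavage Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why should two identical parties divide along the first principal component of voter opinion? Bonomi (2026) proves that they do so in the pure equilibria they both prefer. His setting has diminishing returns to constant-sum power, quadratic policy loss, a wide uniform popularity shock, and a bounded elliptical electorate, together with mild regularity conditions. I give a short proof under the same hypotheses. Equilibria are the pairs of points of a fixed ellipsoid in which each point is farthest from the other, and equilibrium payoffs rise with the distance between the two. The preferred equilibria are therefore the ends of a longest axis. The proof needs no potential function and no first-order conditions. The same geometry shows that a principal axis supports an equilibrium exactly when its variance is at least half the largest variance.

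## 1 Introduction

> *"…each party strives to make its platform as much like the other's as possible."*
>
> Harold Hotelling, "Stability in Competition" (1929, p. 54)

Parties with diminishing returns to power have a reason to differ: distinct platforms leave each of them some voters after a bad popularity shock. With several issues, they must also settle on a direction in which to differ. Theorem 1 of Bonomi (2026) identifies that direction when policy loss is quadratic, the shock is uniform and wide, and the electorate is bounded and elliptical. In the equilibria both parties prefer, the platforms sit symmetrically around the mean voter on a leading eigenvector of the covariance matrix. Payoffs in this game are not quasi-concave, and the electoral rule may jump. Why is the answer so simple?

I show that the game is a problem about distances. There is an ellipsoid $\mathcal Z$, shaped by the covariance matrix, with the following property. For platforms $a$ and $b$ in the relevant range, the gain from offering $a$ rather than copying the rival's $b$ is proportional to

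$$
\max_{z\in\mathcal Z}\ \bigl(\|z-b\|^2-\|z-a\|^2\bigr).
$$

This expression can be maximized over $a$ by inspection: take $z$ as far from $b$ as possible, and put $a=z$. Thus a best response is a farthest point of $\mathcal Z$, and its gain is proportional to a squared distance. The two ends of a longest chord are farthest from each other, so they form an equilibrium, and no other equilibrium pays as much. The longest chords of an ellipsoid are its major axes, and the theorem follows.

The closest work is the original proof, the only earlier one I know. It first treats centrally symmetric electorates (Bonomi, 2026, Proposition 6). It shows that a directional "conflict value" is positive, using a comparison of tail measures, and that it is continuous. It then builds and maximizes an exact potential, excludes convergent equilibria by a separate deviation, and bounds equilibrium payoffs through first-order conditions along the platform axis. In the elliptical case, a second set of first-order conditions centers the equilibria and produces an eigenvalue equation. Here existence, divergence, centering, direction, and payoffs all follow from the displayed expression. Part of the original's length pays for its treatment of nonelliptical electorates, and Section 4 recovers that result briefly as well.

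Several ingredients are borrowed. The payoff formula in Lemma 1 is Bonomi's, and Lemma 2 adapts the projection-and-imitation argument he uses for finite electorates. Both are proved here in full. A side argument in his appendix, for payoffs concave in votes or a proportional rule with a majority premium, writes the conflict value as a support function and exchanges two maxima to show that equilibria are centered. His proof of the theorem does not use that argument, but it is the nearest antecedent of mine. The exchange of maxima is itself standard (Toland, 1978). What I add is the identification of best responses with farthest points and of equilibrium gains with squared distances, which makes the other equilibrium arguments unnecessary.

To derive the payoff formula, I read a utility function as the distribution function of a random target, following Castagnoli and LiCalzi (1996). The result is a rank-weighted mean of the kind studied by Yaari (1987). It is well known in risk measurement that such functionals reduce under ellipticity to a mean plus a multiple of a standard deviation (see Landsman and Makov, 2012). Writing such an expression as an extremum over an ellipsoid is familiar from robust optimization (Ben-Tal and Nemirovski, 1999).

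Section 2 describes the game. Section 3 presents the theorem and the three steps leading to it. Section 4 contains two supplements, which the proof of the theorem does not use, and Section 5 closes the paper. The complete proof of the theorem is Appendix A.1.

## 2 Voters, Parties, and Power

The model and hypotheses are those of Bonomi (2026, Theorem 1).

### 2.1 The platform game

Parties $A$ and $B$ simultaneously choose platforms $a,b\in\mathbb R^K$. Voters' bliss points have distribution $\mathcal P$, and $X$ denotes a draw from $\mathcal P$. Policy loss is quadratic, so $A$'s advantage with a voter at $x$ is

$$
\Delta_x(a,b)=\|x-b\|^2-\|x-a\|^2=\|b\|^2-\|a\|^2+2x^\top(a-b). \tag{1}
$$

A common shock $\epsilon$, uniform on $[-\phi,\phi]$, is then realized. Party $A$ receives the vote share $S=\mathcal P\{x:\Delta_x(a,b)\ge\epsilon\}$, and $B$ receives the rest. A vote share $s$ yields power $\rho(s)$, which is worth $\nu(s)=U(\rho(s))$.

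**Assumption 1 (Power and its value).** *The function $\rho:[0,1]\to\mathbb R$ is strictly increasing and continuous at $0$ and $1$, and $\rho(s)+\rho(1-s)$ is constant. On $[\rho(0),\rho(1)]$, the function $U$ is strictly concave, strictly increasing, and continuous. Units are chosen so that $\nu(1)-\nu(0)=1$.*

Thus $\nu$ need not be concave, and it may have countably many interior jumps.

Party $A$'s payoff is $V(a,b)=\mathbb E[\nu(S)]$. Ties have probability zero, so $B$'s payoff is $\mathbb E[\nu(1-S)]=V(b,a)$. As in the original, an *equilibrium* is a pure-strategy Nash equilibrium with platforms unrestricted in $\mathbb R^K$. It is *party-preferred* if neither party earns more in any other equilibrium.

### 2.2 The electorate

**Assumption 2 (Bounded electorate and wide shock).** *The distribution $\mathcal P$ is absolutely continuous, compactly supported, and centrally symmetric about $\mu$. The cdf of each one-dimensional projection is strictly increasing between the endpoints of its support. If $R$ is the largest distance from $\mu$ to a point of the support, then $\phi>4R^2$.*

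**Assumption 3 (Ellipticity).** *The covariance matrix $\Sigma$ of $\mathcal P$ is positive definite, and $q^\top(X-\mu)/\sqrt{q^\top\Sigma q}$ has the same cdf $H$ for every $q\ne0$.*

Let $\lambda_1$ be the largest eigenvalue of $\Sigma$, and let $\mathcal L_1$ be the set of unit eigenvectors for $\lambda_1$.

Let $T$ be a random variable, independent of $\epsilon$, whose cdf is the right-continuous version of $\nu-\nu(0)$. Because $\nu$ is continuous at both endpoints, $0<T<1$ almost surely. Define

$$
\kappa=\mathbb E\bigl[H^{-1}(1-T)\bigr].
$$

This is Bonomi's constant $\kappa_{\nu,H}=\int_0^1H^{-1}\,dM_\nu$, since his measure $M_\nu$ is the law of $1-T$.

Translating the policy space and subtracting a constant from payoffs do not affect incentives. Except in the statement of Theorem 1, I therefore take $\mu=0$, $\nu(0)=0$, and $\nu(1)=1$. Copying the rival then yields $V(b,b)=1/2$. Write $\mathbb B$ for the closed ball of radius $R$ about the origin. Squared distances within $\mathbb B$ lie in $[0,4R^2]$, so

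$$
|\Delta_x(a,b)|\le 4R^2<\phi\qquad\text{for all }x,a,b\in\mathbb B. \tag{2}
$$

## 3 Which Axis? Competition as a Farthest-Point Problem

### 3.1 The value of a platform

A party's payoff is the probability that its vote share reaches the random target $T$. It reaches the target when the shock falls below the $(1-T)$-quantile of its policy advantage. Because the shock is uniform, only the mean of that quantile matters.

**Lemma 1 (Payoffs).** *Under Assumptions 1–3, for all $a,b\in\mathbb B$,*

$$
V(a,b)=\frac12+\frac{\|b\|^2-\|a\|^2+2\kappa\|\Sigma^{1/2}(a-b)\|}{2\phi}. \tag{3}
$$

*Moreover, $0<\kappa\sqrt{\lambda_1}\le R$.*

Formula (3) can fail for remote platforms. The next lemma shows that these play no role.

**Lemma 2 (Remote platforms).** *Under Assumptions 1 and 2, every equilibrium lies in $\mathbb B^2$. Against any $b\in\mathbb B$, a platform outside $\mathbb B$ earns strictly less than its nearest point in $\mathbb B$.*

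### 3.2 Best responses are farthest points

Define the ellipsoid

$$
\mathcal Z=\{\kappa\Sigma^{1/2}u:\|u\|\le1\}.
$$

**Proposition 1 (Farthest points).** *Under Assumptions 1–3, for all $a,b\in\mathbb B$,*

$$
V(a,b)=\frac12+\frac1{2\phi}\max_{z\in\mathcal Z}\bigl(\|z-b\|^2-\|z-a\|^2\bigr). \tag{4}
$$

*The best responses in $\mathbb R^K$ to any $b\in\mathbb B$ are exactly the points $a\in\mathcal Z$ farthest from $b$. Each earns $\frac12+\frac{\|a-b\|^2}{2\phi}$.*

The party behaves as if it could choose a single voter from $\mathcal Z$ to decide the election. It chooses the voter who most dislikes the rival's platform and offers that voter's bliss point.

### 3.3 The longest chords

When both parties behave in this way, they occupy the two ends of a chord of $\mathcal Z$, and both want the chord to be long.

**Theorem 1 (Principal-component cleavage; Bonomi, 2026).** *Under Assumptions 1–3, a profile $(a,b)$ is a party-preferred equilibrium if and only if*

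$$
a=\mu+\kappa\sqrt{\lambda_1}\,e_1,\qquad b=\mu-\kappa\sqrt{\lambda_1}\,e_1\qquad\text{for some }e_1\in\mathcal L_1.
$$

*At each such profile the platform distance is $2\kappa\sqrt{\lambda_1}>0$, and each party earns*

$$
\frac{\nu(0)+\nu(1)}2+\frac{2\kappa^2\lambda_1}{\phi}.
$$

*When $\lambda_1$ is simple, there is one such profile up to party labels, and its axis is the first principal component of the electorate.*

The electoral rule and the value of power enter only through $\kappa$, which scales $\mathcal Z$ without changing its shape. This is why they affect the distance between the parties but not the axis.

## 4 Minor Axes and Other Electorates

### 4.1 The full equilibrium set

The original proof shows that every equilibrium lies on a principal axis. It does not determine which of the shorter axes support one. Proposition 1 turns this into an elementary question about ellipses.

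**Proposition 2 (All equilibria).** *Under Assumptions 1–3, the equilibria are exactly the profiles $(\kappa\sqrt\lambda\,e,\,-\kappa\sqrt\lambda\,e)$, where $e$ is a unit eigenvector of $\Sigma$ with eigenvalue $\lambda\ge\lambda_1/2$.*

If the leading eigenvalue is simple and more than twice the next, the equilibrium is therefore unique up to labels, and no selection criterion is needed. With two issues of equal variance, this happens exactly when their correlation exceeds $1/3$ in absolute value. A similar pattern appears in location-then-price games, where firms can separate along a single characteristic provided that it carries enough weight (Ansari, Economides, and Steckel, 1998; Irmen and Thisse, 1998).

### 4.2 Dropping ellipticity

For a unit vector $e$, let $Q_e$ be the quantile function of $e^\top X$. Bonomi's conflict value is $\mathcal C(e)=\mathbb E[Q_e(1-T)]$, and his potential is $\Phi(a,b)=V(a,b)-\|b\|^2/\phi$. Without ellipticity, the right side of (4) is still an upper bound on payoffs once $\mathcal Z$ is replaced by a suitable ball. This bound, together with his comparison of deviations along the platform axis, recovers his more general result.

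**Proposition 3 (Centrally symmetric electorates; Bonomi, 2026, Proposition 6).** *Under Assumptions 1 and 2, $\mathcal C$ is positive and attains a maximum $\mathcal C^\star$ on the unit sphere.*

*(i) The profiles $(\mathcal C^\star e,-\mathcal C^\star e)$ with $\mathcal C(e)=\mathcal C^\star$ are equilibria, and they are exactly the maximizers of $\Phi$ on $\mathbb B^2$.*

*(ii) Every equilibrium has $a-b=2\mathcal C(e)e$ for some unit vector $e$ and pays each party $\frac12+2\mathcal C(e)^2/\phi$. It is party-preferred if and only if $\mathcal C(e)=\mathcal C^\star$.*

Under ellipticity, $\mathcal C(e)=\kappa\sqrt{e^\top\Sigma e}$. The profiles in Theorem 1 are then also the maximizers of the potential on $\mathbb B^2$.

## 5 Conclusion

With an elliptical electorate, each party in this model moves as far from its rival as a fixed ellipsoid allows. The leading principal component appears because it is that ellipsoid's longest axis. A shorter axis also supports an equilibrium, less profitable for both parties, when it is at least $1/\sqrt2$ times as long.

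## A Proofs

### A.1 The principal-component theorem

**Proof of Lemma 1.** Both sides of (3) equal $1/2$ when $a=b$, so let $a\ne b$. Put $c=\|b\|^2-\|a\|^2$ and $\sigma=2\|\Sigma^{1/2}(a-b)\|>0$. Let $G$ be the cdf of $\Delta_X(a,b)$. It is continuous and strictly increasing between the endpoints of its support, which lies in $(-\phi,\phi)$ by (2). By (1) and ellipticity, $G^{-1}=c+\sigma H^{-1}$ on $(0,1)$.

The vote share $S=1-G(\epsilon)$ takes each value in $(0,1)$ at only one shock. It therefore almost surely avoids the countably many jumps of $\nu$, all of which are interior. At every other $s\in[0,1]$ we have $\nu(s)=\Pr(T\le s)$. Hence

$$
V(a,b)=\Pr\bigl(T\le1-G(\epsilon)\bigr)=\Pr\bigl(\epsilon\le G^{-1}(1-T)\bigr)=\frac12+\frac{\mathbb E[G^{-1}(1-T)]}{2\phi}=\frac12+\frac{c+\sigma\kappa}{2\phi},
$$

which is (3).

To see that $\kappa>0$, add the two parties' payoffs:

$$
\mathbb E[\nu(S)+\nu(1-S)]=1+\frac{\sigma\kappa}{\phi}.
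$$

For $0<s<1$, write $\rho(s)=(1-\theta)\rho(0)+\theta\rho(1)$ with $0<\theta<1$. Constant-sum power gives $\rho(1-s)=\theta\rho(0)+(1-\theta)\rho(1)$, so strict concavity of $U$ gives $\nu(s)>\theta$ and $\nu(1-s)>1-\theta$. Thus $\nu(S)+\nu(1-S)$ exceeds $1$ on the event $0<S<1$, which has positive probability, and equals $1$ otherwise. It follows that $\kappa>0$.

Finally, for $e_1\in\mathcal L_1$, the number $\sqrt{\lambda_1}H^{-1}(1-T)$ is a quantile of $e_1^\top X$ and so is at most $R$. Taking expectations gives $\kappa\sqrt{\lambda_1}\le R$. ∎

**Proof of Lemma 2.** Let $a\notin\mathbb B$ and $b\in\mathbb R^K$, and let $a',b'$ be their nearest points in $\mathbb B$. Projecting an outside point onto a ball brings it strictly closer to every point of the ball. With (2), this gives, for every $x\in\mathbb B$,

$$
\Delta_x(a',b)>\Delta_x(a,b)\qquad\text{and}\qquad\Delta_x(a',b)\ge\Delta_x(a',b')>-\phi.
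$$

Moving from $a$ to $a'$ therefore never loses a vote, and it wins over each voter with $\Delta_x(a,b)<\phi$ with positive probability. By Fubini's theorem and strict monotonicity of $\nu$, the move is strictly profitable unless $\Delta_X(a,b)\ge\phi$ almost surely.

This exception cannot occur when $b\in\mathbb B$, because then $\Delta_x(a,b)<\Delta_x(a',b)<\phi$. Nor can it occur in equilibrium, because $B$ would earn $0$ and could earn $1/2$ by copying $a$. The same reasoning applies with the parties exchanged. ∎

**Proof of Proposition 1.** By Lemma 1, $\kappa>0$ and $\mathcal Z\subseteq\mathbb B$. The Cauchy–Schwarz inequality gives

$$
\kappa\|\Sigma^{1/2}(a-b)\|=\max_{z\in\mathcal Z}z^\top(a-b).
$$

Substituting this into (3) and using (1) gives (4).

Fix $b\in\mathbb B$ and let $d=\max_{z\in\mathcal Z}\|z-b\|$. For $z\in\mathcal Z$ and $a\in\mathbb B$,

$$
\|z-b\|^2-\|z-a\|^2\le d^2,
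$$

with equality exactly when $\|z-b\|=d$ and $a=z$. So the maximizers of $V(\cdot,b)$ on $\mathbb B$ are the points of $\mathcal Z$ farthest from $b$, and they earn $\frac12+\frac{d^2}{2\phi}$. By Lemma 2, every platform outside $\mathbb B$ earns less. ∎

**Proof of Theorem 1.** By Lemma 2 and Proposition 1, the equilibria are exactly the pairs $a,b\in\mathcal Z$ in which each is a point of $\mathcal Z$ farthest from the other. At such a pair both parties earn $\frac12+\frac{\|a-b\|^2}{2\phi}$.

Put $r=\kappa\sqrt{\lambda_1}$. A point $z=\kappa\Sigma^{1/2}u$ of $\mathcal Z$ satisfies $\|z\|^2=\kappa^2u^\top\Sigma u\le r^2$. Equality holds exactly when $u\in\mathcal L_1$, and then $z=ru$. Hence any $a,b\in\mathcal Z$ satisfy

$$
\|a-b\|\le\|a\|+\|b\|\le2r,
$$

with $\|a-b\|=2r$ exactly when $a=-b=re_1$ for some $e_1\in\mathcal L_1$. These pairs are equilibria, because no two points of $\mathcal Z$ are farther apart. They pay each party $\frac12+\frac{2r^2}{\phi}$, and every other equilibrium pays less. They are therefore exactly the party-preferred equilibria.

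If $\lambda_1$ is simple, then $\mathcal L_1=\{e_1,-e_1\}$, and changing the sign exchanges the parties. Restoring $\mu$ and $\nu(0)$ gives the stated formulas. ∎

### A.2 The supplementary results

**Proof of Proposition 2.** Let $(a,b)$ be an equilibrium, so that each platform is a point of $\mathcal Z$ farthest from the other. Since $-a,-b\in\mathcal Z$, we have $\|a-b\|\ge2\|a\|$ and $\|a-b\|\ge2\|b\|$. Therefore

$$
\|a+b\|^2=2\|a\|^2+2\|b\|^2-\|a-b\|^2\le0.
$$

So $b=-a$, and $a\neq0$ because $\mathcal Z$ has more than one point.

For every $z\in\mathcal Z$ we have $a^\top(z+a)\le\|a\|\,\|z+a\|\le2\|a\|^2$. Thus $z=a$ maximizes $a^\top z$ on $\mathcal Z$. By the equality case of Cauchy–Schwarz, the only maximizer is $\kappa\Sigma a/\|\Sigma^{1/2}a\|$. Hence $a=\kappa\sqrt\lambda\,e$ for a unit eigenvector $e$ with eigenvalue $\lambda$.

Conversely, take $a$ of this form. By symmetry, $(a,-a)$ is an equilibrium exactly when $a$ is a point of $\mathcal Z$ farthest from $-a$. Theorem 1 covers $\lambda=\lambda_1$, so suppose $\lambda<\lambda_1$, in which case $\mathcal L_1$ is orthogonal to $e$. Write $z\in\mathcal Z$ as $\kappa\Sigma^{1/2}(te+w)$, with $w\perp e$ and $t^2+\|w\|^2\le1$. Then

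$$
\kappa^{-2}\|z+a\|^2=\lambda(1+t)^2+w^\top\Sigma w,
$$

and for given $t$ the largest value of $w^\top\Sigma w$ is $\lambda_1(1-t^2)$. So $a$ is farthest from $-a$ exactly when, for all $t\in[-1,1]$,

$$
0\le4\lambda-\lambda(1+t)^2-\lambda_1(1-t^2)=(1-t)\bigl[\lambda(3+t)-\lambda_1(1+t)\bigr].
$$

The bracket is affine in $t$. It equals $2\lambda>0$ at $t=-1$ and $4\lambda-2\lambda_1$ at $t=1$. The condition therefore holds if and only if $\lambda\ge\lambda_1/2$. ∎

**Proof of Proposition 3.** Write $a-b=de$ with $d\ge0$ and $\|e\|=1$, and put $g(a,b)=2\phi\,[V(a,b)-\frac12]$. The calculation in Lemma 1, now with $G^{-1}=c+2dQ_e$, gives

$$
g(a,b)=\|b\|^2-\|a\|^2+2d\,\mathcal C(e) \tag{A.1}
$$

whenever $\max_{x\in\mathbb B}|\Delta_x(a,b)|<\phi$. By (2), this covers a neighborhood of $\mathbb B^2$. Central symmetry gives $\mathcal C(-e)=\mathcal C(e)$, and the last two steps in the proof of Lemma 1 then give $0<\mathcal C(e)\le R$. Since $|e^\top X-e'^\top X|\le R\|e-e'\|$, the same bound holds for the difference of the quantiles, and hence for $|\mathcal C(e)-\mathcal C(e')|$. So $\mathcal C$ attains its maximum.

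For part (i), let $\mathcal C(e^\star)=\mathcal C^\star$ and $b=-\mathcal C^\star e^\star$. For every $a\in\mathbb B$, (A.1) and (1) give

$$
g(a,b)\le\max_{\|z\|\le\mathcal C^\star}\bigl(\|z-b\|^2-\|z-a\|^2\bigr)\le4(\mathcal C^\star)^2=g(-b,b).
$$

By Lemma 2 and symmetry, $(-b,b)$ is an equilibrium. Next, for any $a,b\in\mathbb B$, the bound $d\,\mathcal C(e)\le\mathcal C^\star(\|a\|+\|b\|)$ gives

$$
2\phi\bigl[\Phi(a,b)-\tfrac12\bigr]=2d\,\mathcal C(e)-\|a\|^2-\|b\|^2\le2(\mathcal C^\star)^2-(\|a\|-\mathcal C^\star)^2-(\|b\|-\mathcal C^\star)^2.
$$

The left side reaches $2(\mathcal C^\star)^2$ exactly when $a=-b=\mathcal C^\star e$ and $\mathcal C(e)=\mathcal C^\star$.

For part (ii), take an equilibrium $(a,b)$, which lies in $\mathbb B^2$ by Lemma 2. Write $a=p+\alpha e$ and $b=p+\beta e$, with $\|e\|=1$, $p\perp e$, and $\alpha\ge\beta$. If $a=b$, any unit $e$ will do. Put $C=\mathcal C(e)$. For $t$ near $\alpha$, (A.1) gives

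$$
g(p+te,b)=\beta^2-t^2+2C|t-\beta|\ge(C-\beta)^2-(C-t)^2,
$$

with equality at $t=\alpha$. Unless $\alpha=C$, a small step toward $C$ is profitable. Hence $\alpha=C$, and the same argument for party $B$ gives $\beta=-C$. Thus $a-b=2Ce$ and $g(a,b)=g(b,a)=4C^2$. By part (i), some equilibrium attains $4(\mathcal C^\star)^2$, so $(a,b)$ is party-preferred exactly when $C=\mathcal C^\star$. ∎
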